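\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Wish}{\mathrm{Wishart}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\nw}{\mathsf{n}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\gate}{\mathsf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

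\title{The gradient complexity of third-order smooth nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient evaluations are needed to find an $\eps$-stationary point of a $d$-dimensional function whose gradient and third derivative are Lipschitz. Once $d$ exceeds a multiple of $\log^2(1/\eps)$, the answer is $\Theta(\min\{\eps^{-5/3},\sqrt{d}\,\eps^{-4/3}\})$, for deterministic and randomized algorithms alike. We also determine, to within a logarithm, how much a limited number of Hessian evaluations can help.

The upper bound comes from a new method that reuses a Hessian until a four-point test exposes a large decrease in function value. The lower bound forces the algorithm to solve many linear systems that share one Wishart matrix, and shows that solving the earlier systems does not make the later ones cheaper.
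\end{abstract}

\section{Introduction}

Finding a point with small gradient is the standard guarantee for methods that train nonconvex models, and the number of gradient evaluations is the standard measure of their cost. If only the gradient is Lipschitz, gradient descent reaches $\|\nabla f(x)\|\le\eps$ in $O(\eps^{-2})$ evaluations, which is optimal in high dimension \cite{cdhs20}. Additional smoothness permits faster rates, even for methods that never evaluate a higher derivative.

\paragraph{First order methods under higher-order smoothness.} A Lipschitz Hessian lowers the cost to $O(\eps^{-7/4})$ \cite{cdhs17,lilin}. A Lipschitz third derivative lowers it to $O(\eps^{-5/3}\log\frac1\eps)$ \cite{cdhs17}. Zhou \cite{zhou} showed that both exponents are optimal among dimension-free bounds, and that no further smoothness improves on $5/3$. Third-order smoothness is thus the assumption under which dimension-free acceleration reaches its limit.

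\paragraph{The benefit of moderate dimension.} In dimension $d$, one can approximate a Hessian with $2d$ gradients and then use it for many steps. This gives rates with a better dependence on $\eps$ and a polynomial dependence on $d$. Table~\ref{tab} lists the best such rates known to us.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Gradient evaluations & Lipschitz derivatives used & Reference\\
\hline\hline
$O(\eps^{-5/3}\log\frac1\eps)$ & first, third & \cite{cdhs17}\\ \hline
$\widetilde O(d+d^{1/3}\eps^{-3/2})$ & second & \cite{absz}\\ \hline
$O(d\,\eps^{-4/3}\log\frac1\eps)$ & first, third & see the comparison in \cite{longtails}\\ \hline
$\Theta(\min\{\eps^{-5/3},\sqrt d\,\eps^{-4/3}\})$ & first, third & this paper, for $d\gtrsim\log^2\frac1\eps$\\ \hline
\end{tabular}
\caption{The cost of finding an $\eps$-stationary point, with the initial gap and Lipschitz constants held fixed. Lipschitz first and third derivatives imply a Lipschitz second derivative, so every row applies to the class we study.}
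\label{tab}
\end{table}

\paragraph{The intermediate regime.} An oracle for third derivatives brings the cost down to $\Theta(\eps^{-4/3})$ \cite{birgin,cdhs20}. What factor of $d$ must a gradient method pay to attain this exponent, and in which dimensions is $\eps^{-5/3}$ the true cost? The existing $\eps^{-5/3}$ lower bounds need high dimension and leave both questions open.

\paragraph{Our results.} The factor is $\sqrt d$, and $\eps^{-5/3}$ is the true cost exactly when $d\gtrsim\eps^{-2/3}$. We give a deterministic algorithm and a lower bound that agree up to a universal constant. The algorithm improves polynomially on every earlier row of Table~\ref{tab} when $d=\eps^{-a}$ with $0<a<2/3$. In higher dimension it removes the logarithm from the first row.

We also allow $h$ exact Hessian evaluations. They add a third term, $\eps^{-4/3}+\eps^{-8/3}/h$, to the minimum. Here our bounds agree up to an additive $O(\eps^{-4/3}\log\frac1\eps)$.

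\paragraph{Randomized algorithms.} The lower bound applies to arbitrary randomized algorithms with exact real-valued answers. The usual route to such bounds is to rotate a hard function at random in a space with more dimensions than there are queries. That route is closed here, because the number of queries is far larger than $d$.

\paragraph{Related Work.} Reusing Hessians was analyzed by Doikov, Chayti and Jaggi \cite{dcj}, and a dimension-dependent quasi-Newton rate was proved in \cite{jmp}. Adil, Bullins, Sidford and Zhang \cite{absz} combined Hessian reuse with preconditioned acceleration. Wu et al.\ \cite{wu} give matching lower bounds for gradient--Hessian tradeoffs. These results concern a Lipschitz Hessian, an assumption that directly limits how fast a stored Hessian becomes inaccurate.

For a Lipschitz third derivative, Tyurin et al.\ \cite{longtails} report a method that, up to a logarithm, uses $\eps^{-1}$ Hessians and $\eps^{-5/3}$ gradients, with no polynomial dependence on the Lipschitz constant of the gradient. This corresponds to one point of our tradeoff curve. Zhou, Sugiyama and Suzuki \cite{zss} prove randomized counterparts of the lower bounds of \cite{zhou} in high dimension, and ask whether their dimension threshold can be reduced. We find the exact threshold for third-order smoothness. Constant dimension is a separate regime with its own exponents \cite{bm,ou}, and our lower bound does not cover it.

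\paragraph{Proof Techniques.} Nesterov \cite{nesterov} observed that the third derivative of a smooth \emph{convex} function is controlled by its Hessian. We use a nonconvex substitute: along any line, four function values either certify such a bound or exhibit a much better point. At a large scale, this test certifies that an old Hessian is still a good preconditioner in the directions we use. At a small scale, it certifies the convexity inequalities that acceleration needs, following the ``convex until proven guilty'' principle of \cite{cdhs17}. Recursive regularization \cite{allenzhu,loz} then removes the usual logarithm.

For the lower bound, we build a chain of tasks, as in \cite{cdhs20}, and place a linear system inside each task, as in \cite{zhou}. A recursive construction fits the chain into few dimensions; recursion has also been used for this purpose in fixed dimension \cite{box}. The linear systems must then share both their coordinates and their matrix. Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw} showed that adaptive products with a Wishart matrix leave behind a smaller, independent Wishart matrix. We extend their lemma to allow products with the inverse. This lets us show that each new system stays hard after the exact solutions of all earlier systems have been revealed.

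\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide universal constants, and $\widetilde O$ also hides logarithms. Let $\calF_d(\Delta,L_1,L_3)$ be the class of three times differentiable $f:\R^d\to\R$ such that $f(0)-\inf f\le\Delta$, $\nabla f$ is $L_1$-Lipschitz, and $\nabla^3f$ is $L_3$-Lipschitz. A point $x$ is $\eps$-stationary if $\|\nabla f(x)\|\le\eps$. Define
\[
N:=\Delta L_3^{1/3}\eps^{-4/3},\qquad \Lambda:=L_1L_3^{-1/3}\eps^{-2/3}.
\]
Rescaling the argument and the value of $f$ leaves $N$ and $\Lambda$ unchanged, and can give $L_3$ and $\eps$ any positive values.

\section{Main Results}

We first fix the query model, and then state the lower bound and the algorithm that matches it.

\begin{definition}[Query Model]
A \emph{first-order query} at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{Hessian query} also returns $\nabla^2f(x)$. A $(T,h)$-\emph{algorithm} knows $d,\Delta,L_1,L_3,\eps$. It makes at most $T$ adaptive, possibly randomized queries, of which at most $h$ are Hessian queries, and outputs a point.
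\end{definition}

Both results are expressed in terms of
\[
\Phi:=\min\Big\{N\sqrt\Lambda,\ \ d+N\sqrt d,\ \ N+\frac{N^2}{h}\Big\},
\]
where the last entry is $+\infty$ if $h=0$.

\subsection{Lower Bound for Finding Stationary Points}

The following theorem is proved in Section~\ref{sec:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Suppose $N,\Lambda\ge C$ and $d\ge C\log^2N$. For every $h\ge0$ there is a distribution on $\calF_d(\Delta,L_1,L_3)$ under which every $(T,h)$-algorithm with $T\le c\,\Phi$ outputs an $\eps$-stationary point with probability at most $3/5$.
\end{theorem}

\begin{remark}
One query checks whether a point is $\eps$-stationary. By independent repetition, the bound $\Omega(\Phi)$ therefore holds for any fixed positive worst-case success probability.
\end{remark}

\subsection{A Matching Algorithm}

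\begin{theorem}[Upper Bound]\label{thm:upper}
Let $N,\Lambda\ge2$, $d\ge1$ and $h\ge0$. There is a deterministic $(T,h)$-algorithm that finds an $\eps$-stationary point of every $f\in\calF_d(\Delta,L_1,L_3)$, with
\[
T=O\big(\min\{N\sqrt\Lambda,\ \Phi+N\log\Lambda\}\big).
\]
\end{theorem}

The term $N\log\Lambda$ is absorbed when $d\ge\log^2\Lambda$ and $h\le N/\log\Lambda$. In particular, the two theorems give the following for $h=0$.

\begin{corollary}
Suppose $N,\Lambda\ge C$ and $d\ge C\log^2(N\Lambda)$. The number of first-order queries needed to find an $\eps$-stationary point on $\calF_d(\Delta,L_1,L_3)$, deterministically or with probability $2/3$, is
\[
\Theta\Big(\min\Big\{\Delta L_1^{1/2}L_3^{1/6}\eps^{-5/3},\ \ d+\sqrt d\,\Delta L_3^{1/3}\eps^{-4/3}\Big\}\Big).
\]
\end{corollary}

All three entries of $\Phi$ come from one method with a radius parameter $R$. Section~\ref{sec:upper} proves its guarantee.

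\begin{proposition}[Reusing Approximate Hessians]\label{prop:alg}
Let $f\in\calF_d(\Delta,L_1,1)$ and $R\ge100$. Suppose a subroutine, given $x$, returns a symmetric $\Hhat$ with $\|\Hhat-\nabla^2f(x)\|\le R^2/8$. Then a deterministic algorithm finds a $10^3$-stationary point using at most $1+\lfloor7200\Delta/R\rfloor$ calls to the subroutine and $O\big((1+\Delta)(R+\log(2+L_1))\big)$ first-order queries.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $L_3=1$ and $\eps=10^3$. Then $\Delta=10^4N$ and $L_1=100\Lambda$. Use the cheapest of the following three choices.

First, take $R=\max\{100,\sqrt{8L_1}\}$ and $\Hhat=0$. The cost is $O(N\sqrt\Lambda)$.

Second, take $R=100\sqrt d$. The vector $\frac12(\nabla f(x+e_i)-\nabla f(x-e_i))$ is within $1/6$ of $\nabla^2f(x)e_i$. Symmetrizing the matrix with these columns gives $\Hhat$ with error at most $\sqrt d/6$, using $2d$ queries. The total cost is $O(d+N\sqrt d+N\log\Lambda)$.

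Third, if $h\ge1$, take $R=100+7200\Delta/h$ and use exact Hessians. Since $7200\Delta/R<h$, at most $h$ are needed. The total cost is $O(N+N^2/h+N\log\Lambda)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:alg}}\label{sec:upper}

The algorithm runs in epochs, starting from the origin. An epoch begins at a point $\bar x$ with one call to the subroutine.

If $\Hhat$ has an eigenvalue below $-R^2$, let $v$ be a corresponding unit eigenvector. By Taylor's theorem, the average of $f(\bar x\pm Rv)$ is at most $f(\bar x)-\frac7{16}R^4+\frac1{24}R^4\le f(\bar x)-R^4/3$. The epoch then ends at the better of these two points.

Otherwise, we change variables by setting
\[
A:=R(\Hhat+2R^2I)^{-1/2},\qquad g(u):=f(\bar x+Au).
\]
Since $0\prec A\preceq I$, the third derivative of $g$ is $1$-Lipschitz. Since $A\Hhat A=R^2(I-2A^2)$,
\begin{equation}\label{eq:hess0}
\|\nabla^2g(0)-R^2(I-2A^2)\|\le R^2/8 .
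\end{equation}
We also have $\|A^{-1}\|^2\le3+L_1/R^2$. The rest of the epoch consists of steps of the following kind.

\begin{lemma}[One Step]\label{lem:step}
Given $c$ with $\|c\|\le R/200$, one can use $O(R+\log(2+L_1))$ first-order queries to find a point $u$ satisfying one of the following:
\begin{enumerate}
\item[(i)] $g(u)\le g(0)-R^4/12$;
\item[(ii)] $g(u)\le g(c)-1/12$ and $\|u-c\|\le3$;
\item[(iii)] $\|\nabla f(\bar x+Au)\|\le10^3$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Start with $c=0$ and apply Lemma~\ref{lem:step} repeatedly. In case (iii), stop. In case (i), end the epoch at the better of $u$ and $c$. In case (ii), replace $c$ by $u$, and end the epoch there if $\|c\|>R/200$.

The current function value never increases, so case (ii) occurs at most $12\Delta$ times in total. Leaving the ball of radius $R/200$ takes at least $R/600$ such steps. Hence every epoch but the last decreases $f$ by at least $R/7200$, and there are at most $1+\lfloor7200\Delta/R\rfloor$ epochs. Each has at most one step that is not of type (ii). The total number of steps is therefore $O(1+\Delta)$.
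\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

We begin with the one-dimensional test.

\begin{lemma}[Four-Point Test]\label{lem:four}
Let $\phi:\R\to\R$ have a $1$-Lipschitz third derivative, and let $\ell>0$. If $\phi(t)\ge\phi(0)-\ell^4/12$ for all $t\in\{\pm\ell,\pm2\ell\}$, then
\[
|\phi'''(0)|\le\frac{3\phi''(0)}{\ell}+\ell,\qquad\text{and}\qquad\phi''(t)\ge-\frac{\ell^2}2\quad\text{for }|t|\le\frac\ell3 .
\]
\end{lemma}

\begin{proof}
Let $o(t)=\phi'(0)t+\phi'''(0)t^3/6$. For $t\in\{\ell,2\ell\}$, Taylor expansion at $\pm t$ and the hypothesis give
\[
|o(t)|\le\phi''(0)t^2/2+t^4/24+\ell^4/12 .
\]
Since $\phi'''(0)\ell^3=o(2\ell)-2o(\ell)$, we get $|\phi'''(0)|\ell^3\le3\phi''(0)\ell^2+\ell^4$. For $|t|\le\ell/3$ it follows that $\phi''(t)\ge\phi''(0)-\frac\ell3|\phi'''(0)|-\frac{\ell^2}{18}\ge-\frac{7}{18}\ell^2$.
\end{proof}

The step makes a finite list of queries, described below. If any queried point satisfies (i) or (ii), we return it. \emph{From now on we assume that none does}, and we show that the final point satisfies (iii).

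Let $\calB$ be the ball of radius $1/6$ around $c$. Call $u\in\calB$ \emph{low} if $g(u)\le g(c)$. For distinct $u,v\in\calB$, put $e=(v-u)/\|v-u\|$ and $\hat u=u/\|u\|$, with $\hat u=0$ if $u=0$. The procedure $\Test(u,v)$ queries $g$ at the points
\[
u+te\quad\text{and}\quad tRw,\qquad t\in\{\pm1,\pm2\},
\]
where $w$ ranges over the normalizations of the nonzero vectors among $e,\hat u,\hat u+e,\hat u-e$. This takes at most $20$ queries. If $u=v$, the procedure does nothing.

\begin{lemma}[Curvature on Tested Segments]\label{lem:segment}
Suppose $\Test(u,v)$ has been run. Let $4\le\beta\le R^2$, and let $F$ be the sum of $g$ and a quadratic with Hessian $\beta A^2$. Then $\nabla^2F[e,e]\le2R^2$ on the segment $[u,v]$. If $u$ is low, then also $\nabla^2F[e,e]\ge\beta/8$ on this segment.
\end{lemma}

\begin{proof}
Let $\mathcal T=\nabla^3g(0)$ and write $\mathcal T[w]^3=\mathcal T[w,w,w]$. By \eqref{eq:hess0}, $\nabla^2g(0)\preceq\frac98R^2I$. No query satisfies (i), so Lemma~\ref{lem:four} with $\ell=R$ gives $|\mathcal T[w]^3|\le5R$ for each tested unit vector $w$. Now
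\[
6\,\mathcal T[\hat u,e,e]=\mathcal T[\hat u+e]^3+\mathcal T[\hat u-e]^3-2\,\mathcal T[\hat u]^3
\]
and $\|\hat u+e\|^3+\|\hat u-e\|^3\le8$, so $|\mathcal T[\hat u,e,e]|\le9R$.

A point of the segment has the form $u+te$ with $0\le t\le1/3$ and $\|u\|+t\le R/200+1/2\le R/100$. Expanding $\nabla^2g$ at $0$ and using \eqref{eq:hess0},
\begin{equation}\label{eq:stable}
\big|\nabla^2g(u+te)[e,e]-R^2(1-2\|Ae\|^2)\big|\le\frac{R^2}8+\frac{9R^2}{100}+\frac12\Big(\frac R{100}\Big)^2\le\frac{R^2}4 .
\end{equation}
Adding $\beta\|Ae\|^2$ gives the upper bound.

If $\|Ae\|^2<1/4$, then \eqref{eq:stable} also gives $\nabla^2F[e,e]\ge R^2/4\ge\beta/8$. Suppose instead that $\|Ae\|^2\ge1/4$. Since $u$ is low and no query satisfies (ii), Lemma~\ref{lem:four} applies to $t\mapsto g(u+te)$ with $\ell=1$. Hence $\nabla^2F[e,e]\ge-\frac12+\frac\beta4\ge\frac\beta8$ on the segment.
\end{proof}

We use a standard accelerated method on $\calB$ \cite{tseng}. Let $L=2R^2$ and $\theta_0=1$, and define $\theta_t\in(0,1)$ by $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$, so that $\theta_t\le2/(t+2)$. Starting from $y_0=z_0\in\calB$, iterate
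\begin{equation}\label{eq:agd}
x_t=(1-\theta_t)y_t+\theta_tz_t,\quad z_{t+1}=\mathrm{Proj}_{\calB}\Big(z_t-\frac{\nabla F(x_t)}{\theta_tL}\Big),\quad y_{t+1}=(1-\theta_t)y_t+\theta_tz_{t+1}.
\end{equation}
All iterates lie in $\calB$. We repeat the usual analysis to record which inequalities it needs.

\begin{lemma}\label{lem:agd}
Let $l_t$ be the linearization of $F$ at $x_t$, and let $w\in\calB$ and $k\ge1$. Suppose that for all $t<k$,
\[
l_t(y_t)\le F(y_t),\qquad l_t(w)\le F(w),\qquad F(y_{t+1})\le l_t(y_{t+1})+\tfrac L2\|y_{t+1}-x_t\|^2 .
\]
Then $F(y_k)-F(w)\le4R^2\|w-y_0\|^2/k^2$.
\end{lemma}

\begin{proof}
We have $y_{t+1}-x_t=\theta_t(z_{t+1}-z_t)$, and $z_{t+1}$ minimizes $l_t(z)+\frac{\theta_tL}2\|z-z_t\|^2$ over $\calB$. Therefore
\begin{align*}
F(y_{t+1})&\le(1-\theta_t)l_t(y_t)+\theta_t\Big(l_t(z_{t+1})+\tfrac{\theta_tL}2\|z_{t+1}-z_t\|^2\Big)\\
&\le(1-\theta_t)F(y_t)+\theta_tF(w)+\tfrac{\theta_t^2L}2\big(\|w-z_t\|^2-\|w-z_{t+1}\|^2\big).
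\end{align*}
Subtract $F(w)$, divide by $\theta_t^2$, and sum over $t<k$. The sum telescopes to $F(y_k)-F(w)\le\frac L2\theta_{k-1}^2\|w-y_0\|^2$.
\end{proof}

\paragraph{The step.} Let $S=\lceil\log_8(2R^2\|A^{-1}\|)\rceil$ and $\eta=8^{-S}$. Put $F_0=g$, $\beta_0=0$ and $c_1=c$. For $s=1,\dots,S$, define
\[
\beta_s=\min\{10^4\cdot4^{s-1},R^2\},\qquad F_s(u)=F_{s-1}(u)+\frac{\beta_s-\beta_{s-1}}2\|A(u-c_s)\|^2 .
\]
Run \eqref{eq:agd} on $F_s$ from $y_0=c_s$ for $T_s=\lceil160R/\sqrt{\beta_s}\rceil$ iterations, and set $c_{s+1}=y_{T_s}$.

Let $c_*=c_{S+1}$. For $0\le s<S$, let $w_s$ be the midpoint of $c_{s+1}$ and $c_{s+2}$. To obtain $w_S$, move from $c_*$ a distance $\eta$ along $-\nabla F_S(c_*)$ and project onto $\calB$. If this gradient is zero, put $w_S=c_*$.

Finally, query $g(w_0)$ and run $\Test(c_*,w_S)$. For each $1\le s\le S$, run $\Test(c_s,c_{s+1})$, and for each iteration $t$ of run $s$, run
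\[
\Test(x_t,y_{t+1}),\qquad\Test(y_t,x_t),\qquad\Test(c_s,x_t),\qquad\Test(w_s,x_t).
\]
The number of queries is $O(\sum_sT_s)=O(R+S)=O(R+\log(2+L_1))$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Note that $g\le F_1\le\dots\le F_S$, and that Lemma~\ref{lem:segment} applies to $F_s$ with $\beta=\beta_s$.

\emph{The iterates $y_t$ are low.} We claim that $F_s(y_t)\le F_s(c_s)\le g(c)$ throughout run $s$. This holds for $s=1$, $t=0$. If it holds for all $t<k$, then $c_s$ and $y_0,\dots,y_{k-1}$ are low. Lemma~\ref{lem:segment} then verifies the hypotheses of Lemma~\ref{lem:agd} with $w=c_s$, which gives $F_s(y_k)\le F_s(c_s)$. The claim passes to the next run because $F_{s+1}(c_{s+1})=F_s(c_{s+1})$. Applying the same two lemmas with $w=w_s$, we obtain
\begin{equation}\label{eq:compare}
w_s\text{ is low}\quad\Longrightarrow\quad F_s(c_{s+1})-F_s(w_s)\le4R^2\|w_s-c_s\|^2/T_s^2 .
\end{equation}

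\emph{The centers converge geometrically.} Let $\delta_s=\|c_{s+1}-c_s\|$. Strong convexity on $[c_1,c_2]$ gives $g(w_0)\le F_1(w_0)\le g(c)-\beta_1\delta_1^2/64$. As $w_0$ does not satisfy (ii) and $\beta_1=10^4$, we get $\delta_1\le1/40$.

For $1\le s<S$ we have $F_s(c_{s+2})\le F_{s+1}(c_{s+2})\le F_s(c_{s+1})$. Strong convexity of $F_s$ on $[c_{s+1},c_{s+2}]$ therefore gives $F_s(w_s)\le F_s(c_{s+1})-\beta_s\delta_{s+1}^2/64$. So $w_s$ is low, and \eqref{eq:compare} yields
\[
\delta_{s+1}\le\frac{16R}{\sqrt{\beta_s}\,T_s}\Big(\delta_s+\frac{\delta_{s+1}}2\Big)\le\frac1{10}\Big(\delta_s+\frac{\delta_{s+1}}2\Big).
\]
Thus $\delta_{s+1}\le\delta_s/8$. Summing, $\|c_*-c_s\|\le8^{-s}/4$ for $1\le s\le S$.

\emph{The final gradient is small.} Let $\Gamma=\|\nabla F_S(c_*)\|$, and suppose $\Gamma>R^2\eta$. Since $\|c_*-c\|+\eta\le\frac1{32}+\frac18<\frac16$, the projection defining $w_S$ has no effect. Lemma~\ref{lem:segment} gives $F_S(w_S)\le F_S(c_*)-\eta\Gamma+R^2\eta^2$, so $w_S$ is low. Now $\|w_S-c_S\|\le2\eta$ and $T_S\ge160$, so \eqref{eq:compare} gives $\eta\Gamma-R^2\eta^2\le R^2\eta^2$. In all cases, then, $\Gamma\le2R^2\eta\le1/\|A^{-1}\|$. Finally,
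\[
\nabla f(\bar x+Ac_*)=A^{-1}\nabla F_S(c_*)-\sum_{s=1}^S(\beta_s-\beta_{s-1})A(c_*-c_s)
\]
has norm at most $1+\sum_{s\ge1}10^4\cdot4^{s-1}\cdot8^{-s}/4=626$. Hence $c_*$ satisfies (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The hard function contains $n\asymp N$ linear systems of condition number $O(K^2)$, which must be solved in order. The bound on the fourth derivative lets us replace their matrix only once every $K$ systems. One matrix must therefore withstand about $K^2$ queries. We show that a Wishart matrix of dimension $O(K^2)$ does so, which allows $K\asymp\sqrt d$.

\begin{definition}[Wishart Distribution]
$\Wish(p,\nu)$ is the law of $XX^\top$, where $X\in\R^{p\times\nu}$ has independent $\calN(0,1)$ entries.
\end{definition}

\begin{definition}[Sequential Solving Game]\label{def:game}
Let $K\ge2$, $m\ge1$ and $k\ge16m$ be integers, and let $D=kK$. Draw $W\sim\Wish(D,D+k)$ and $\xi_1,\dots,\xi_m\sim\calN(0,I_D)$ independently. Set
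\[
H=\frac{110D}{k^2}W,\qquad b_j=\frac{W^{-1}\xi_j}{\|W^{-1}\xi_j\|},\qquad z_j=H^{-1}b_j .
\]
In round $j=1,\dots,m$, a player receives $b_j$, makes $K$ adaptive queries $x\mapsto Hx$, and then receives $z_j$.
\end{definition}

\begin{theorem}[Lower Bound for Sequential Wishart Systems]\label{thm:game}
There are universal constants $\rho\in(0,\frac12]$ and $D_0$ such that the following hold when $D\ge D_0$.
\begin{enumerate}
\item[(a)] For every randomized player and every $j$, the probability that some query of round $j$ is within distance $\rho$ of $z_j$ is at most $0.51$.
\item[(b)] With probability at least $1-2e^{-k}$, we have $I\preceq H\preceq\lambda I$, where $\lambda:=1760K^2$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:game}, after using it to establish Theorem~\ref{thm:lower}.

\paragraph{The random data.} Let $n,K\ge2$ and $D\ge D_0$ be powers of two. Put $m=\min\{n,K\}=2^{\ell_0}$, and assume $mK\le D/16$. Take a complete binary tree with leaves $1,\dots,n$, numbered from left to right. Leaves have height $0$, and the left and right children of a node $v$ are $v0$ and $v1$.

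Split the leaves into \emph{blocks} of $m$ consecutive leaves, and draw an independent instance of Definition~\ref{def:game} for each block. Leaf $j$ thereby receives vectors $b_j,z_j$ and a matrix $H_j$, which it shares with the rest of its block. Call the data \emph{regular} if $I\preceq H_j\preceq\lambda I$ for all $j$. Every non-root node $u$ also receives an independent, uniformly random unit vector $p_u\in\R^{D'}$, its \emph{password}.

\paragraph{The hard function.} The variables are $x\in\R^D$ and two \emph{registers} $y_{\ell,0},y_{\ell,1}\in\R^{D'}$ for each height $0\le\ell<\log_2n$. Height $\ell$ has length scale
\[
r_\ell=2^{2\ell/3}+2^{\ell-|\ell-\ell_0|/3}.
\]
These scales satisfy $r_0\le2$ and $r_{\ell+1}\le3r_\ell$, as well as
\begin{equation}\label{eq:radii}
\sum_\ell2^{-\ell}r_\ell\le14,\qquad r_\ell\ge2^{2\ell/3},\qquad r_\ell\ge m\,2^{2(\ell-\ell_0)/3}\ \text{ for }\ell\ge\ell_0 .
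\end{equation}

Fix a smooth function $\psi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\psi'<0$ on $(0,1)$. Write $\psi_{a,b}(t)=\psi(\frac{t-a}{b-a})$. A non-root node $u$ of height $\ell$ reads the register $y_u=y_{\ell,0}$ if it is a left child, and $y_u=y_{\ell,1}$ otherwise. With $t_u=\|y_u/r_\ell-p_u\|$, define its \emph{switch}, \emph{narrow well} and \emph{wide well} by
\[
\sw_u=\psi_{1/4,1/3}(t_u),\qquad\nw_u=\psi_{1/8,1/2}(t_u),\qquad\ww_u=\psi_{1/8,4}(t_u).
\]
The \emph{gate} of a leaf $j$ is $\gate_j=\psi_{\rho/2,\rho}(\|x-z_j\|)$. The gate of an internal node $v$ is $\gate_v=\sw_{v1}$.

Let $\kappa\ge1$ be a universal constant, chosen in Section~\ref{sec:stat}. Put $\Delta_0=6$ and $\Delta_{\ell+1}=2\Delta_\ell+3\kappa r_\ell$. Let $\omega(t)=\int_{-\infty}^t\psi_{2,3}(|s|)\,ds$. For a leaf $j$, define
\[
G_j=-\omega(\ip{b_j}{x}),\qquad Q_j=\tfrac\lambda2\|x\|^2-\tfrac12\psi_{K,2K}(\|x\|)\,x^\top(\lambda I-H_j)x .
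\]
For a non-root node $u$ of height $\ell$, let $\Ghat_u=G_u-\kappa r_\ell\,\gate_u\ww_u$. For a node $v$ of height $\ell+1$, let
\begin{align}
G_v&=(1-\sw_{v0})\,\Ghat_{v0}+\sw_{v0}\,(\Ghat_{v1}-\Delta_\ell-\kappa r_\ell)-\kappa r_\ell\,\nw_{v0},\label{eq:G}\\
Q_v&=(1-\sw_{v0})\,Q_{v0}+\sw_{v0}\,Q_{v1}.\label{eq:Q}
\end{align}
Finally, with $\chi(t)=\int_0^t(1-\psi_{1,2}(s))\,ds$, set
\[
f=G_{\rm root}+Q_{\rm root}+U,\qquad U=\sum_{\ell}\sum_{i\in\{0,1\}}r_\ell\,\chi(\|y_{\ell,i}\|/r_\ell).
\]

Informally, completing a subtree opens its gate, and the wide well then reveals its password. Entering the password of a left child switches the function to the right child, which reuses all the lower registers. The next two lemmas are proved in Section~\ref{sec:omitted}.

\begin{lemma}[Smoothness]\label{lem:smooth}
For regular data, $f(0)-\inf f\lesssim n$. Moreover, $\|\nabla^2f\|\lesssim K^2$ and $\|\nabla^4f\|\lesssim1$ everywhere.
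\end{lemma}

\begin{lemma}[Location of Stationary Points]\label{lem:stat}
For regular data, every $(\rho/2)$-stationary point of $f$ has $t_{u_*}<1/4$, where $u_*$ is the right child of the root.
\end{lemma}

We will also use the following estimate. If $\theta$ is uniform on the unit sphere of $\R^q$ and $y$ is fixed, then
\begin{equation}\label{eq:cap}
\Pr[\|\theta-y\|\le1/2]\le e^{-3q/8}.
\end{equation}
Indeed, the event forces $\ip{\theta}{y/\|y\|}\ge\sqrt3/2$, and a cap $\{\theta_1\ge t\}$ has measure at most $e^{-qt^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Choice of parameters.} Rescale $f$ so that the accuracy $\rho/2$ becomes $\eps$ and the bound on its fourth derivative becomes $L_3$. By Lemma~\ref{lem:smooth}, there is a universal $C_1$ such that, for regular data, the result satisfies the bounds $\Delta$ and $L_1$ whenever $C_1n\le N$ and $C_1K^2\le\Lambda$. We may therefore work with $f$ itself.

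Let $n$ and $D$ be the largest powers of two not exceeding $N/C_1$ and $d/2$, respectively. Let $D'=\lfloor d/(4\log_2n)\rfloor$. Then $f$ has at most $d$ variables, and we pad it with unused ones. Define
\[
K_*=\min\Big\{\sqrt{\Lambda/C_1},\ \max\Big\{\frac{\sqrt D}4,\frac D{16n}\Big\},\ \frac n{20h}\Big\}.
\]
If $K_*\ge2$, let $K$ be the largest power of two not exceeding $K_*$. Then $mK\le D/16$, $mh\le n/20$, and $nK\gtrsim\Phi$. If $K_*<2$, then for large $C$ the third entry is responsible, so $\Phi\lesssim n$. In that case take $K=2$.

Either $m=n$, so that $k=D/K\ge16n$, or $m=K$, so that $k\ge4\sqrt D$. Since $d\ge C\log^2N$, Theorem~\ref{thm:game}(b) and a union bound show that the data are regular with probability at least $0.99$ when $C$ is large. The same assumption gives $D'\gtrsim\max\{C\log n,\sqrt{Cd}\}$, and hence $2n^2Ke^{-3D'/8}\le0.01$. We condition on regularity only at the end of the proof.

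\emph{An idealized run.} Treat the algorithm's output as query number $T+1$, and let it make dummy first-order queries afterwards. We run it in stages $j=1,\dots,n$. During stage $j$, a non-root node is \emph{finished} if all its leaves have index less than $j$. Let $f_j$ be obtained from $f$ by replacing $\sw_u$ and $\nw_u$ with zero for every unfinished $u$. In stage $j$ we answer queries using $f_j$. The stage ends after a query with $\|x-z_j\|\le\rho$, or after its $K$-th query, whichever comes first.

Consider an internal node $v$ on the path from the root to leaf $j$. Its right child is unfinished, so $\gate_v$ is replaced by zero, and $p_v$ does not appear in $f_j$. If $j$ lies below $v0$, then $\sw_{v0}$ is replaced by zero too, and nothing from the subtree of $v1$ appears. It follows that $f_j$ depends only on the passwords of finished nodes, the data of leaves $1,\dots,j$, and $p_j$. Moreover, $z_j$ and $p_j$ enter only through $\gate_j\ww_j$, which vanishes near any point with $\|x-z_j\|>\rho$.

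\emph{Passwords are not guessed.} By the last paragraph, the queries made while a node $u$ is unfinished do not depend on $p_u$. There are at most $nK$ such queries and fewer than $2n$ nodes. By \eqref{eq:cap}, with probability at least $0.99$ every query has $t_u>1/2$ for all nodes $u$ unfinished at the time. On this event $f_j=f$ near each query of stage $j$, so the idealized run is an initial segment of the true run. The node $u_*$ is unfinished in every stage. If the data are also regular, Lemma~\ref{lem:stat} shows that no query of the idealized run is $(\rho/2)$-stationary.

\emph{The idealized run is long.} It always has at least $n$ queries, which suffices when $K_*<2$. Suppose $K_*\ge2$, and call a stage \emph{short} if it has fewer than $K$ queries. Let $\mathcal A_j$ be the event that stage $j$ is short and that no Hessian query occurs in the stages of its block up to and including $j$. We claim that $\Pr[\mathcal A_j]\le0.51$.

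To see this, we construct a player for the game of that block. Give the player the algorithm's random seed, all passwords, and the data of all other blocks. These are independent of the game, and they determine the run until the block begins. In the round for leaf $i$, the player simulates $K$ queries as if $\gate_i$ were zero. Each first-order answer needs only the single product $H_ix$. If the algorithm requests a Hessian, the player completes the round with arbitrary queries.

After receiving $z_i$, the player finds the first simulated query within $\rho$ of $z_i$, if there is one. It corrects the answer to that query and discards the later ones. If no Hessian query remains, it has reproduced stage $i$ exactly. Otherwise it plays arbitrarily from then on. On $\mathcal A_j$, this player queries within $\rho$ of $z_j$ in the round for leaf $j$. The claim now follows from Theorem~\ref{thm:game}(a).

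By Markov's inequality, with probability at least $1-0.51/0.9>0.43$, fewer than $0.9n$ of the events $\mathcal A_j$ occur. At most $mh\le n/20$ stages belong to blocks containing a Hessian query. So with probability at least $0.43$, at least $n/20$ stages are not short, and the run has at least $nK/20$ queries. This is at least $T+1$ when $c$ is small and $C$ is large.

The probability that the data are regular and the algorithm succeeds is thus at most $0.57+0.01$. Conditionally on regularity, it succeeds with probability at most $0.58/0.99<3/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}\label{sec:game}

We use the following classical facts.

\begin{lemma}[Facts about Wishart Matrices]\label{lem:facts}
Let $S\sim\Wish(p,\nu)$ with $\nu\ge p\ge2$. Write
\[
S=\begin{bmatrix}\sigma&s^\top\\ s&S_2\end{bmatrix},\qquad\zeta=s/\sqrt\sigma,\qquad a=S_2^{-1}s,\qquad\tau=\sigma-s^\top a,
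\]
so that $S^{-1}e_1=\tau^{-1}(1,-a)$.
\begin{enumerate}
\item The variables $\sigma\sim\chi^2_\nu$, $\zeta\sim\calN(0,I)$ and $S_2-\zeta\zeta^\top\sim\Wish(p-1,\nu-1)$ are independent \cite[Theorem 3.2.10]{muirhead}.
\item We have $S_2\sim\Wish(p-1,\nu)$, and $a\sim\calN(0,S_2^{-1})$ given $S_2$. The variable $\tau\sim\chi^2_{\nu-p+1}$ is independent of $(a,S_2)$. The law of $a$ is rotation invariant, and $\|a\|^2$ is distributed as a ratio $\chi^2_{p-1}/\chi^2_{\nu-p+2}$ of independent variables \cite[Theorems 3.2.10 and 3.2.12]{muirhead}.
\item For $t\ge0$, $\Pr[\|S\|^{1/2}\ge\sqrt p+\sqrt\nu+t]\le e^{-t^2/2}$. If $\nu-p\ge4$ and $t\ge1$, then $\Pr[\|S^{-1}\|^{1/2}\ge te\sqrt\nu/(\nu-p+1)]\le t^{-(\nu-p)}$ \cite[Section 10]{hmt}.
\end{enumerate}
\end{lemma}

By item 3, $\|W\|\le16D$ except with probability $e^{-D}$, and $\|W^{-1}\|\le2e^4D/k^2\le110D/k^2$ except with probability $e^{-k}$. This proves part (b).

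For part (a), observe that a round consists of one product with $W^{-1}$, then $K$ products with $W$, then another product with $W^{-1}$. We keep a \emph{history} that determines everything the player has seen, and includes its random seed and the vectors $\xi_j$ used so far. We maintain the following invariant:
\begin{quote}
$W=P\,(I\oplus S)\,P^\top$, where $P$ is invertible and determined by the history. Given the history, $S\sim\Wish(p,\nu)$. The matrix $Y$ formed by the last $p$ columns of $P^{-\top}$ satisfies $Y^\top Y\succeq I$.
\end{quote}
Initially $P=I$ and $(p,\nu)=(D,D+k)$. The invariant implies
\begin{equation}\label{eq:inverse}
W^{-1}=Z+YS^{-1}Y^\top,
\end{equation}
with $Z$ determined by the history.

A product with $W$ or $W^{-1}$ reduces to one product of $S$ or $S^{-1}$ with a known vector. By rotation invariance, we can absorb a rotation into $P$ and assume that this vector is a nonnegative multiple of $e_1$. We then add $Se_1$ or $S^{-1}e_1$ to the history. Let $Y_2$ denote $Y$ without its first column, after this rotation, so that $Y_2^\top Y_2\succeq I$. The first half of the next lemma is the conditioning argument of \cite{bhsw}, for rectangular factors.

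\begin{lemma}[Conditioning on Products and Inverse Products]\label{lem:update}
Both operations preserve the invariant. In the notation of Lemma~\ref{lem:facts}:
\begin{enumerate}
\item A product with $W$ replaces $(p,\nu)$ by $(p-1,\nu-1)$, and $Y$ by $Y\left[\begin{smallmatrix}-\zeta^\top/\sqrt\sigma\\ I\end{smallmatrix}\right]$.
\item A product with $W^{-1}$ replaces $(p,\nu)$ by $(p-1,\nu+1)$, and $Y$ by $Y_2(I+aa^\top)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we write $S=E(1\oplus S')E^\top$, with $E$ determined by the new history, and replace $P$ by $P(I\oplus E)$. The new $Y$ is the old $Y$ times the last $p-1$ columns of $E^{-\top}$.

In the first case we learn $(\sigma,\zeta)$. Take $E=\left[\begin{smallmatrix}\sqrt\sigma&0\\ \zeta&I\end{smallmatrix}\right]$ and $S'=S_2-\zeta\zeta^\top$, and apply item 1 of Lemma~\ref{lem:facts}.

In the second case we learn $(\tau,a)$. By item 2 and Bayes' rule, the conditional density of $S_2$ is proportional to
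\[
(\det S_2)^{(\nu-p)/2}e^{-\operatorname{tr}(S_2)/2}\cdot(\det S_2)^{1/2}e^{-a^\top S_2a/2}.
\]
With $B=(I+aa^\top)^{1/2}$, this says that $S'=BS_2B\sim\Wish(p-1,\nu+1)$. Take $E=\left[\begin{smallmatrix}\sqrt\tau&a^\top B^{-1}\\0&B^{-1}\end{smallmatrix}\right]$. The last $p-1$ columns of $E^{-\top}$ are $\left[\begin{smallmatrix}0\\B\end{smallmatrix}\right]$.

In both cases $Y$ is multiplied on the right by a matrix $J$ with $J^\top J\succeq I$, so $Y^\top Y\succeq I$ persists.
\end{proof}

By \eqref{eq:inverse}, the vector $Y^\top b$ controls the remaining uncertainty in $W^{-1}b$. The next lemma shows that no choice of query shrinks it quickly.

\begin{lemma}[Slow Decay of the Residual]\label{lem:decay}
Let $p\ge6$, and let $b$ be determined by the history, with $q=Y^\top b\ne0$. Let $q'$ be the value of $Y^\top b$ after one product with $W$. Then, conditionally on the history and the query,
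\[
\E\|q'\|^{-2}\le\frac{\nu}{p-5}\,\|q\|^{-2}.
\]
\end{lemma}

\begin{proof}
After the rotation, write $q=(q_1,q_\perp)$. Then $q'=q_\perp-q_1\zeta/\sqrt\sigma$, and we may assume $q_1\ne0$. Condition on $\sigma$ and put $v=q_1^2/\sigma$. The noncentral chi-square variable $\|q'\|^2/v$ has the law of $\chi^2_{p-1+2J}$, where $J$ is Poisson with mean $\mu=\|q_\perp\|^2/(2v)$. Hence
\[
\E\big[\|q'\|^{-2}\mid\sigma\big]=\frac1v\,\E\frac1{p-5+2(J+1)}\le\frac1{v(p-5+2\mu)}=\frac1{\|q_\perp\|^2+(p-5)q_1^2/\sigma}.
\]
The inequality is clear if $\mu=0$. Otherwise it follows from $\E[1/(J+1)]\le1/\mu$, because $t\mapsto t/((p-5)t+2)$ is increasing and concave. The right side is concave in $\sigma$, and $\E\sigma=\nu\ge p-5$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}(a)]
Each round lowers $p$ by $K+2$ and raises $\nu-p$ by $4$. Since $m\le k/16$, throughout the game we have $p-5\ge D/2$ and $\nu-p+5\le2k$. At every operation, conditionally on the past,
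\begin{equation}\label{eq:moments}
\E\tau\le2k,\qquad\E\|a\|^{-2}=\frac{\nu-p+2}{p-3}\le\frac4K,\qquad\frac\nu{p-5}\le1+\frac4K .
\end{equation}
We apply Markov's inequality seven times below, each time with failure probability $10^{-3}$.

\emph{The residual starts large.} Consider the first operation of round $j$, which computes $v=W^{-1}\xi_j$. Let $\alpha=\|Y^\top\xi_j\|$. By \eqref{eq:inverse},
\[
v=v_0-\frac\alpha\tau Y_2a,\qquad\text{where}\quad v_0=Z\xi_j+\frac\alpha\tau Ye_1 .
\]
Given the past, $\xi_j$ and $\tau$, the law of $a$ is symmetric. So with probability at least $1/2$ we have $\ip{Y_2a}{v_0}\le0$. On this event, the updated matrix $Y'=Y_2(I+aa^\top)^{1/2}$ satisfies
\[
\|Y'^\top v\|\ge|a^\top Y_2^\top v|\ge\frac\alpha\tau\|Y_2a\|^2\ge\frac\alpha\tau\|a\|^2 .
\]
The vector $\xi_j$ is independent of $Y$, and $Y^\top Y\succeq I$, so $\E\alpha^{-2}\le1/(p-2)\le2/D$. Item 2 of Lemma~\ref{lem:facts}, applied to $W$ itself, gives
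\[
\E\|v\|^2=D\,\E\|W^{-1}e_1\|^2=\frac{D}{(k-1)(k-3)}\Big(1+\frac{D-1}k\Big)\le\frac{2D^2}{k^3}.
\]
Four applications of Markov's inequality now give $\alpha\gtrsim\sqrt D$, $\tau\lesssim k$, $\|a\|^2\gtrsim K$ and $\|v\|\lesssim Dk^{-3/2}$. Since $b_j=v/\|v\|$, with probability at least $0.496$,
\[
\|Y'^\top b_j\|\gtrsim\frac{\sqrt D\,K}{k}\cdot\frac{k^{3/2}}D=\sqrt K .
\]

\emph{The residual stays large.} By Lemma~\ref{lem:decay} and \eqref{eq:moments}, the player's $K$ queries multiply $\|Y^\top b_j\|^{-2}$ by at most $(1+4/K)^K\le e^4$ in conditional expectation. So with probability at least $0.495$, the vector $q=Y^\top b_j$ after these queries satisfies $\|q\|\gtrsim\sqrt K$.

\emph{The solution is far from every query.} Consider the last operation of the round, with its own $Y,Z,a,\tau$. It reveals
\[
z_j=\frac{k^2}{110D}\Big(Zb_j+\frac{\|q\|}\tau Ye_1\Big)-\varrho\,Y_2\hat a,\qquad\text{where}\quad\hat a=\frac a{\|a\|},\quad\varrho=\frac{k^2\|q\|\|a\|}{110D\,\tau}.
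\]
Two more applications of Markov's inequality give $\tau\lesssim k$ and $\|a\|\gtrsim\sqrt K$. Thus $\varrho\gtrsim kK/D=1$ with probability at least $0.493$. Choose the universal constant $\rho\le1/2$ so that $\varrho\ge2\rho$ on this event.

Condition on the past, $\tau$ and $\|a\|$. Then $\hat a$ is uniform on the unit sphere of $\R^{p-1}$, and the $K$ queries of the round are fixed. Since $Y_2^\top Y_2\succeq I$, for each query $x$ there is a fixed $x'$ with $\|z_j-x\|\ge\varrho\|\hat a-x'\|$. If $\varrho\ge2\rho$, then by \eqref{eq:cap} some query is within $\rho$ of $z_j$ with probability at most $Ke^{-3D/16}$. This is at most $10^{-3}$ for large $D_0$. The total probability is at most $0.507+0.001\le0.51$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{sec:omitted}

Throughout this section the data are regular. By induction, a node $u$ of height $\ell$ satisfies
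\begin{equation}\label{eq:range}
-\Delta_\ell\le G_u\le0,\qquad-\Delta_\ell-\kappa r_\ell\le\Ghat_u\le0,\qquad0\le Q_u\le\tfrac\lambda2\|x\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:smooth}}

By \eqref{eq:radii}, $\Delta_\ell\le(6+21\kappa)2^\ell$. Since $f(0)\le0$ and $U\ge0$, the bound on $f(0)-\inf f$ follows from \eqref{eq:range}.

For a non-root node of height $\ell$ and $i\le4$, the $i$-th derivatives of its switch, wells and gate have norm $O(r_\ell^{-i})$. For the gate, this uses $r_{\ell-1}\ge r_\ell/3$, or $r_0\le2$ at a leaf. Let $M_i(\ell)$ be the supremum of $\|\nabla^iG_v\|$ over all points and all nodes of height $\ell$. Then $M_i(0)=O(1)$. The product rule applied to \eqref{eq:G} gives, for $1\le i\le4$,
\[
M_i(\ell+1)\le M_i(\ell)+O\Big(r_\ell^{1-i}+2^\ell r_\ell^{-i}+\sum_{a=1}^{i-1}r_\ell^{-a}M_{i-a}(\ell)\Big).
\]
The coefficient of $M_i(\ell)$ is exactly one, because the terms in which the switch is not differentiated form a convex combination. Since $r_\ell\ge2^{2\ell/3}$, we first get $M_1(\ell)=O(2^{\ell/3})$. For $i=2,3,4$ in turn, the increments are then $O(2^{-\ell/3})$, so $M_i(\ell)=O(1)$.

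Next, the functions $\widetilde Q_v=Q_v-\frac\lambda2\|x\|^2$ also satisfy \eqref{eq:Q}. Let $M(\ell)$ be the supremum of $K^{i-4}\|\nabla^i\widetilde Q_v\|$ over $0\le i\le4$, all points, and all nodes of height $\ell$. At height $\ell_0$, $\widetilde Q_v$ is a quadratic form of norm $O(K^2)$ cut off at scale $K$, so $M(\ell_0)=O(1)$. If the tree has nodes above height $\ell_0$, then $m=K$. For $\ell\ge\ell_0$, the product rule and \eqref{eq:radii} then give
\[
M(\ell+1)\le\big(1+O(2^{-2(\ell-\ell_0)/3})\big)M(\ell).
\]
Thus $M(\ell)=O(1)$ at every height $\ell\ge\ell_0$. It follows that $\|\nabla^2Q_{\rm root}\|\lesssim K^2$ and $\|\nabla^4Q_{\rm root}\|\lesssim1$.

Finally, $\|\nabla^iU\|\lesssim\sum_\ell r_\ell^{1-i}\lesssim1$ for $i=2,4$. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}\label{sec:stat}

In this proof, hidden constants do not depend on $\kappa$. Fix a point with $\|\nabla f\|\le\rho/2\le1/4$. Define weights by $\pi_{\rm root}=1$, $\pi_{v0}=(1-\sw_{v0})\pi_v$ and $\pi_{v1}=\sw_{v0}\pi_v$. The leaf weights sum to one, and
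\[
\nabla_xf=\sum_{j=1}^n\pi_j\Big(\nabla Q_j-\omega'(\ip{b_j}{x})\,b_j-\kappa r_0\ww_j\nabla\gate_j\Big).
\]

\paragraph{Bounding $x$.} Since $\psi'\le0$ and $H_j\preceq\lambda I$, we have $\ip{\nabla Q_j}{x}\ge x^\top H_jx\ge\|x\|^2$. If $\|x\|>2$, then every $\nabla\gate_j$ vanishes, because $\|z_j\|\le1$. This gives $\ip{\nabla_xf}{x}\ge\|x\|^2-\|x\|>\|x\|$, a contradiction. So $\|x\|\le2$. In this region $Q_j=\frac12x^\top H_jx$, $\nabla Q_j=H_jx$ and $\omega'(\ip{b_j}{x})=1$. Taking the inner product of the display with $x$, and using \eqref{eq:range}, we obtain
\begin{equation}\label{eq:energy}
Q_{\rm root}\lesssim\kappa,\qquad\text{and}\qquad Q_u\lesssim K^2\ \text{ for every node }u .
\end{equation}

\paragraph{Radial derivatives.} For a non-root node $u$ of height $\ell$ with $t_u>0$, let $\partial_u$ denote the derivative in the register $y_u$ along the unit vector pointing away from $r_\ell p_u$. Then $\partial_u\sw_u$, $\partial_u\nw_u$ and $\partial_u\ww_u$ are nonpositive. With $\bar y=y_u/r_\ell$,
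\[
\partial_uU=\chi'(\|\bar y\|)\frac{\ip{\bar y}{\bar y-p_u}}{\|\bar y\|\,t_u}\ge\chi'(\|\bar y\|)\frac{\|\bar y\|-1}{\|\bar y\|+1}.
\]
This is nonnegative, since $\chi'=0$ on $[0,1]$, and it is at least $1/3$ when $t_u\ge3$. For $t_u\in[1/4,3]$, the quantity $-r_\ell\partial_u\ww_u$ is bounded below by a positive constant. So for large $\kappa$,
\begin{equation}\label{eq:pull}
-\kappa r_\ell\,\partial_u\ww_u+\partial_uU\ge1/3\qquad\text{whenever }t_u\ge1/4 .
\end{equation}

\paragraph{The induction.} Call $v$ \emph{active} if $\pi_v=1$. We show by induction on height that every active $v$ has $\gate_v=1$, and that every active internal $v$ has $t_{v1}<1/4$. Applying this to the root proves the lemma.

Let $v$ be active, and freeze all registers whose height is at least that of $v$. As a function of the remaining variables,
\[
f=G_v+Q_v-\gamma\,\gate_v+U+\text{constant}
\]
for some constant $\gamma\ge0$.

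If $v$ is a leaf $j$, then $\nabla_xf=H_j(x-z_j)-\gamma\nabla\gate_j$. The gate is nonincreasing in the distance from $z_j$, so $\ip{\nabla_xf}{x-z_j}\ge\|x-z_j\|^2$. Hence $\|x-z_j\|\le\rho/2$ and $\gate_j=1$.

Now let $v$ have children $u=v0$ and $u'=v1$ of height $\ell$. Suppose $t_u\ge1/4$. We have
\begin{align*}
\partial_uf={}&\partial_u\sw_u\cdot(\Ghat_{u'}-\Delta_\ell-\kappa r_\ell-\Ghat_u)+\partial_u\sw_u\cdot(Q_{u'}-Q_u)\\
&-\kappa r_\ell(1-\sw_u)\gate_u\,\partial_u\ww_u-\kappa r_\ell\,\partial_u\nw_u+\partial_uU .
\end{align*}
By \eqref{eq:range}, every term except possibly the second is nonnegative. The second vanishes if $\ell<\ell_0$, since $u$ and $u'$ then lie in one block.

If $\ell\ge\ell_0$, then $r_\ell\ge m=K$. A nonnegative function with bounded second derivative satisfies $|\psi'|^2\le2\|\psi''\|_\infty\psi$, so $|\partial_u\sw_u|\lesssim\sqrt{\sw_u}/K$. Also $\sw_uQ_{u'}\le Q_v=Q_{\rm root}$. Therefore \eqref{eq:energy} gives
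\[
|\partial_u\sw_u|\,Q_{u'}\lesssim\frac1K\sqrt{\sw_uQ_{u'}}\,\sqrt{Q_{u'}}\lesssim\sqrt\kappa .
\]
As $Q_u\ge0$, the second term is at least $-O(\sqrt\kappa)$.

For $t_u\in[1/4,1/3]$, the narrow well contributes $\Omega(\kappa)$. We fix $\kappa$ large enough that \eqref{eq:pull} holds and that $\partial_uf\ge1$ on this range. If $t_u>1/3$, then $\sw_u$ vanishes near the point, so $u$ is active and $\gate_u=1$ by induction. In that case \eqref{eq:pull} gives $\partial_uf\ge1/3$. Both cases contradict $\|\nabla f\|\le1/4$.

Hence $t_u<1/4$ and $\sw_u=1$. So $u'$ is active, and $\gate_{u'}=1$ by induction. If $t_{u'}\ge1/4$, then \eqref{eq:pull} gives
\[
\partial_{u'}f=-\kappa r_\ell\,\partial_{u'}\ww_{u'}-\gamma\,\partial_{u'}\sw_{u'}+\partial_{u'}U\ge1/3,
\]
again a contradiction. Thus $t_{u'}<1/4$ and $\gate_v=\sw_{u'}=1$. \qed

\begin{thebibliography}{99}
\small

\bibitem{absz} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.

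\bibitem{allenzhu} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Mathematical Programming}, 2017.

\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem{bm} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.

\bibitem{cdhs17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.

\bibitem{cdhs20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

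\bibitem{dcj} N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.

\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 2011.

\bibitem{jmp} R.~Jiang, A.~Mokhtari, and F.~Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv:2412.02175.

\bibitem{loz} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

\bibitem{lilin} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\eps^{-7/4})$ complexity. \emph{Journal of Machine Learning Research}, 2023.

\bibitem{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

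\bibitem{nesterov} Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Mathematical Programming}, 2021.

\bibitem{ou} W.~Ou. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

\bibitem{box} \emph{Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle}. arXiv:2612.46252.

\bibitem{tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem{longtails} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872.

\bibitem{wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.

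\bibitem{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

\bibitem{zss} H.~Zhou, M.~Sugiyama, and T.~Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.

\end{thebibliography}

\end{document}
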